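\documentclass[10pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbf E}
\renewcommand{\H}{\mathcal H}
\newcommand{\unu}{\underline\nu}
\newcommand{\bnu}{\overline\nu}
\newcommand{\ind}[1]{[\![ #1 ]\!]}
\newcommand{\subsubsect}[1]{\par\vspace{1ex}\noindent{\bf\boldmath #1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{\bf Optimal Sample-Complexity for\\ General Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm for discounted reinforcement learning in a known class of $N$
history-dependent environments. With probability $1-\delta$ it fails to be
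$\epsilon$-optimal on at most
$O\big(\frac{N}{\epsilon^2(1-\gamma)^3}\log\frac1\delta\big)$ time-steps, for all
$\epsilon$ at once. Earlier bounds carry further logarithmic factors in $N$, $1/\epsilon$
and the horizon. A lower bound with two actions shows that only the constant can be
improved. The method also extends to compact classes.
\end{abstract}

\tableofcontents

\section{Introduction}

In general reinforcement learning an agent acts in an unknown environment whose
observations and rewards may depend on everything that has happened so far. There are no
states to revisit and no resets. The agent knows only a class $\M$ that contains the
environment. It is judged by its sample-complexity, a bound holding with probability
$1-\delta$ on how often its $\gamma$-discounted value is more than $\epsilon$ below the
optimum.

For a class of $N$ environments, \citet[Theorem~1]{LHS13} showed that their algorithm MERL
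has sample-complexity
\[
O\left(\frac{N}{\epsilon^2(1-\gamma)^3}\,\log^2\frac{N}{\delta\epsilon(1-\gamma)}\,
\log^2\frac{1}{\epsilon(1-\gamma)}\right).
\]
We introduce Betting Elimination Reinforcement Learning (BERL), a deterministic algorithm
that is given $\M$, $\gamma$ and $\delta$, but not $\epsilon$. Our main theorem bounds its
sample-complexity by
\[
\frac{2^{12}N}{\epsilon^2(1-\gamma)^3}\log\frac{8}{\delta}
\]
simultaneously for every $\epsilon>0$. In fact we bound the sum over all time of the
squared sub-optimalities. We also prove a matching lower bound, so the minimax
sample-complexity is
\[
\Theta\left(\frac{N}{\epsilon^2(1-\gamma)^3}\log\frac1\delta\right)
\]
with universal constants, for all $N\ge2$, $\gamma\in(0,1)$, $\epsilon(1-\gamma)\le1/16$
and $\delta\le1/32$. The same construction shows that $\delta$, unlike $\epsilon$, must be
given to the algorithm. For compact classes we obtain a similar upper bound in terms of
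covering numbers.

\subsubsect{Related work}
From MERL we take the rule of following the policy on whose value two plausible models
disagree most. The best previous bound known to us is that of BayesExp \citep{LH14}, which
has order
$\frac{N}{\epsilon^2(1-\gamma)^3}\log\frac N\delta\log\frac1{\epsilon(1-\gamma)}$ for an
accuracy fixed in advance. We remove the $\log N$, the last logarithm and the need to know
$\epsilon$. Optimistic agents for general classes are studied by \citet{SH15}, and
\citet{LLOH16} give asymptotic guarantees for countable classes. Bounds that hold for all
$\epsilon$ at once were named uniform-PAC by \citet{DLB17}, who proved them for episodic
Markov decision processes. \citet{WHG23} obtain them for classes of bounded eluder
dimension by keeping separate statistics at different levels of uncertainty, a device we
also use in the compact case.

The analogous prediction problem is the meteorologist problem of \citet{DLL09}. They, and
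by a Bayesian method \citet{LHS13b}, prove a bound of
$O(\frac N{\epsilon^2}\log\frac N\delta)$. As we recall them, the lower bounds of
\citet{DLL09} and \citet{LH14} are also stated with $\log\frac N\delta$. Our results show
that lower bounds of that form cannot hold for fixed $\delta$ and large $N$ (see
Section~\ref{sec:lower}).\footnote{The rate of BayesExp and the form of these two lower
bounds are quoted from memory. No proof below relies on them.}

Our test comes from game-theoretic probability. \citet[Theorem~2]{Vov07} showed that one
can bet against two disagreeing forecasters so that the sum of the two log-capitals grows
whatever the outcome. We apply this idea to the extreme pair among $N$ models. The
additional work lies in betting on discounted values, which are never observed in finite
time, and in passing from the bets to the value of the learning policy without losing a
logarithm.

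\section{Notation}

\subsubsect{General}
Logarithms are natural unless a base is shown, $x_+:=\max\{x,0\}$, and $\ind{\cdot}$ is
the indicator function. We use two standard inequalities. \emph{Hoeffding's lemma} says
that if $X$ has mean zero and lies in an interval of length one, then
$\E e^{\xi X}\le e^{\xi^2/8}$ for all real $\xi$. \emph{Ville's inequality} says that a
non-negative supermartingale with $Z_0\le z$ ever reaches $z/\delta$ with probability at
most $\delta$.

\subsubsect{Environments and policies}
The sets $A$ of actions, $O$ of observations and $R\subset[0,1]$ of rewards are finite,
and $\H^*:=(A\times O\times R)^*$. An environment $\nu$ assigns a distribution on
$O\times R$ to every history and action. As in \citet{LHS13}, policies are deterministic
maps $\pi:\H^*\to A$. Together they define a measure $P_{\nu,\pi}$ on infinite histories.
We write $h_t$ for the first $t$ steps, $\F_t$ for the $\sigma$-algebra they generate and
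$r_t$ for the $t$th reward. For $\gamma\in(0,1)$ the value and normalised value are
\[
V^\pi_\nu(h_t):=\E_{\nu,\pi}\Big[\sum_{s>t}\gamma^{s-t-1}r_s\Bigm|h_t\Big],
\qquad v^\pi_\nu:=(1-\gamma)V^\pi_\nu\in[0,1].
\]
For each $\nu$ fix a policy $\pi^*_\nu$ that is optimal at every history, with values
$V^*_\nu$ and $v^*_\nu$. If $\tau\ge t$ is a bounded stopping time, then the tower rule
gives
\begin{equation}\label{eq:bellman}
v^\pi_\nu(h_t)=\E_{\nu,\pi}\Big[(1-\gamma)\sum_{s=t+1}^{\tau}\gamma^{s-t-1}r_s
+\gamma^{\tau-t}v^\pi_\nu(h_\tau)\Bigm|h_t\Big].
\end{equation}
The \emph{half-life} is $d:=\min\{n\ge1:\gamma^n\le1/2\}$. It satisfies
$\gamma^{d-1}>1/2$ and, by Lemma~\ref{lem:d} in the appendix,
$1/2\le d(1-\gamma)\le1$.

\subsubsect{Sample-complexity}
The number of $\epsilon$-errors of $\pi$ in the true environment $\mu$
is\footnote{Including the known reward $r_t$ in the value at $h_t$ would multiply every
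gap by $\gamma$. Our upper bounds therefore hold under that convention too.}
\[
L^\epsilon_{\mu,\pi}:=\sum_{t=0}^\infty\ind{V^*_\mu(h_t)-V^\pi_\mu(h_t)>\epsilon}.
\]
We say $\pi$ has sample-complexity $\Lambda$ at $(\epsilon,\delta)$ if
$P_{\mu,\pi}\{L^\epsilon_{\mu,\pi}>\Lambda\}\le\delta$ for every $\mu\in\M$.

\section{Finite Case}\label{sec:finite}

BERL keeps a score $S(\nu)$ for each model, which is the logarithm of the capital won by
betting against it. A model is discarded once its score reaches $\log(2/\delta)$. Bets are
placed in pairs, against the most optimistic and the most pessimistic prediction for the
same policy. The stakes are equal and opposite, so the observed rewards cancel from the
sum of the scores. That sum must therefore grow on every history, and we never need to
know which of the two models was wrong. Only the score of the true model requires a
concentration inequality, which is why there is no union bound over the class.

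\subsubsect{Choosing a policy}
The \emph{width} of a set $\M'\subseteq\M$ at history $h$ is
\begin{equation}\label{eq:width}
\Delta(\M',h):=\sup\left\{v^{\pi}_{\bnu}(h)-v^{\pi}_{\unu}(h)\;:\;
\bnu,\unu\in\M',\ \pi\in\{\pi^*_\nu:\nu\in\M'\}\right\}\in[0,1].
\end{equation}
Time is divided into phases. Phase $k$ begins at time $\tau_k$ with a class $\M_k$ of
width $w_k:=\Delta(\M_k,h_{\tau_k})$. BERL picks a maximising triple
$(\bnu_k,\unu_k,\pi_k)$ and follows $\pi_k$ for $4d$ steps, stopping early if the width
exceeds $4w_k$. No separate exploitation mode is needed, because $\pi_k$ is itself nearly
optimal when the width is small.

\subsubsect{The bets}
A phase is too short to reveal the return accurately, so each model completes the return
with its own prediction. Define
\[
G_k(\nu):=(1-\gamma)\sum_{s=\tau_k+1}^{\tau_{k+1}}\gamma^{s-\tau_k-1}r_s
+\gamma^{\tau_{k+1}-\tau_k}v^{\pi_k}_\nu(h_{\tau_{k+1}}),
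\qquad X_k(\nu):=G_k(\nu)-v^{\pi_k}_\nu(h_{\tau_k}).
\]
Then $G_k(\nu)\in[0,1]$ and $|X_k(\nu)|\le1$. BERL stakes $w_k$ on $X_k(\unu_k)$ being
positive and $w_k$ on $X_k(\bnu_k)$ being negative.

\begin{algorithm}[H]
\caption{BERL}
\begin{algorithmic}[1]
\STATE {\bf Inputs:} $\M$, $\gamma$ and $\delta$
\STATE $t:=0$, $\tau_1:=0$, $\M_1:=\M$ and $S(\nu):=0$ for all $\nu\in\M$
\FOR{$k=1,2,\dots$}
\STATE $w_k:=\Delta(\M_k,h_{\tau_k})$, attained by $(\bnu_k,\unu_k,\pi_k)$
\REPEAT
\STATE take action $\pi_k(h_t)$, observe $h_{t+1}$ and set $t\leftarrow t+1$
\UNTIL{$\Delta(\M_k,h_t)>4w_k$ or $t=\tau_k+4d$}
\STATE $\tau_{k+1}:=t$
\STATE $S(\unu_k)\leftarrow S(\unu_k)+w_kX_k(\unu_k)-w_k^2/8$
\STATE $S(\bnu_k)\leftarrow S(\bnu_k)-w_kX_k(\bnu_k)-w_k^2/8$
\IF{$\Delta(\M_k,h_t)>4w_k$}
\STATE $\M_{k+1}:=\M_k$ \hfill (the phase is \emph{interrupted})
\ELSE
\STATE $\M_{k+1}:=\{\nu\in\M_k:S(\nu)<\log(2/\delta)\}$ \hfill (the phase is \emph{complete})
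\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsect{Conventions}
Ties are broken by a fixed rule. If $w_k>0$, then $\bnu_k\ne\unu_k$, and if $w_k=0$, then
no score changes. Should the class become empty, its width is taken to be zero and $\pi_k$
is an arbitrary fixed policy. Time $t$ belongs to phase $k$ if $\tau_k\le t<\tau_{k+1}$.

\subsubsect{Rounds}
A complete phase lasts exactly $4d$ steps. An interrupted phase has $w_{k+1}>4w_k$, and
since widths are at most one, only finitely many can occur in succession. The phases
therefore split into \emph{rounds}, each made of zero or more interrupted phases followed
by one complete phase. Within a round the class is constant, the widths increase, and the
widths sum to at most $1+\frac14+\frac1{16}+\dots=\frac43$.

\subsubsect{Probabilities}
From here on $\pi$ is the policy of BERL, the underlying measure is $P_{\mu,\pi}$, and
$\E_t:=\E[\,\cdot\mid\F_t]$.

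\subsubsect{Analysis}
Define the normalised gap, the time at which the truth is discarded, and for $\theta\ge0$
the total squared width above $\theta$:
\[
g_t:=v^*_\mu(h_t)-v^\pi_\mu(h_t),\qquad
\sigma:=\inf\{\tau_k:\mu\notin\M_k\},\qquad
W_\theta:=\sum_{k:\,w_k\ge\theta}w_k^2.
\]
Here $\inf\emptyset=\infty$ and $\gamma^\infty=0$.

\begin{theorem}\label{thm:main}
Let $|\M|=N$, $\mu\in\M$ and $\gamma,\delta\in(0,1)$. With probability at least
$1-\delta$ the policy $\pi$ of Algorithm~1 satisfies
\[
\sum_{t=0}^\infty\big(V^*_\mu(h_t)-V^\pi_\mu(h_t)\big)^2
\le\frac{2^{12}N}{(1-\gamma)^3}\log\frac8\delta,
\]
and hence
\[
L^\epsilon_{\mu,\pi}\le\frac{2^{12}N}{\epsilon^2(1-\gamma)^3}\log\frac8\delta
\qquad\text{for all }\epsilon>0.
\]
\end{theorem}

The proof has three parts. The truth survives, the widths are square-summable, and the
widths control the gaps. The parameter $\theta$ in the third part is needed only in
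Section~\ref{sec:compact}.

\begin{lemma}\label{lem:model}
The probability that $\sigma<\infty$ is at most $\delta/2$.
\end{lemma}

\begin{lemma}\label{lem:widths}
On every history, $W_0\le4N\log(8/\delta)$.
\end{lemma}

\begin{lemma}\label{lem:gaps}
Fix $\theta\ge0$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, either
$\sigma<\infty$ or
\[
(1-\gamma)\sum_{t=0}^\infty(g_t-16\theta)_+^2\le600\,W_\theta+1000\log\frac2{\delta'}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=0$ and $\delta'=\delta/2$. By the three lemmas, with probability at least
$1-\delta$,
\[
(1-\gamma)\sum_tg_t^2\le2400N\log\frac8\delta+1000\log\frac4\delta
\le2^{12}N\log\frac8\delta.
\]
Dividing by $(1-\gamma)^3$ gives the first claim. The second follows because each
$\epsilon$-error contributes more than $\epsilon^2$ to the sum of squares.
\end{proof}

We prove the lemmas in order. The first is the usual argument for a sequential test.

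\begin{proof}[Proof of Lemma~\ref{lem:model}]
In phase $k$ the score of $\mu$ changes by $\xi_kX_k(\mu)-\xi_k^2/8$, where
$\xi_k\in\{-w_k,0,w_k\}$ is $\F_{\tau_k}$-measurable. The policies $\pi$ and $\pi_k$ agree
during the phase, and $\tau_{k+1}\le\tau_k+4d$ is a stopping time. So \eqref{eq:bellman}
gives $\E[X_k(\mu)\mid\F_{\tau_k}]=0$. Given $\F_{\tau_k}$, the variable $X_k(\mu)$ lies
in an interval of length one. By Hoeffding's lemma, $e^{S(\mu)}$ sampled at
$\tau_1,\tau_2,\dots$ is a supermartingale starting from one. The truth is discarded only
if this process reaches $2/\delta$, and Ville's inequality completes the proof.
\end{proof}

For Lemma~\ref{lem:widths} we examine the joint winnings of the two bets,
\[
D_k:=w_k\big(X_k(\unu_k)-X_k(\bnu_k)\big),
\]
with $D_k:=0$ if $w_k=0$. An interrupted phase can lose money, because the two predictions
may have moved further apart. The loss is covered by the larger bet that follows.

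\begin{lemma}\label{lem:gain}
If $i,\dots,n$ are the last $n-i+1$ phases of a round, then
$\sum_{k=i}^nD_k\ge\frac12\sum_{k=i}^nw_k^2$.
\end{lemma}

\begin{proof}
Let $f_k:=v^{\pi_k}_{\bnu_k}-v^{\pi_k}_{\unu_k}$ and $w_k':=\Delta(\M_k,h_{\tau_{k+1}})$.
The rewards cancel in $D_k$, so
\begin{equation}\label{eq:gain}
D_k=w_k\big(f_k(h_{\tau_k})-\gamma^{\tau_{k+1}-\tau_k}f_k(h_{\tau_{k+1}})\big)
\ge w_k^2-\gamma^{\tau_{k+1}-\tau_k}w_kw_k'.
\end{equation}
(The resulting inequality is trivial if $w_k=0$.) For $k<n$ the phase is interrupted, so
$w_k'=w_{k+1}>4w_k$ and the subtracted term is at most $w_{k+1}^2/4$. Phase $n$ is
complete, so its subtracted term is at most $\gamma^{4d}\cdot4w_n^2\le w_n^2/4$. In total
we subtract at most $\frac14\sum_{k=i+1}^nw_k^2+\frac14w_n^2\le\frac12\sum_{k=i}^nw_k^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:widths}]
A model that is in the class at the start of a round has score below $\log(2/\delta)$.
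Its score rises by at most $w_k$ in phase $k$, and so by at most $4/3<\log4$ during the
round. The scores of discarded models never change again. Hence every score is always at
most $\log(8/\delta)$. If phase $n$ ends a round, then after that phase
\[
N\log\frac8\delta\ \ge\ \sum_{\nu\in\M}S(\nu)
\ \stackrel{(a)}=\ \sum_{k=1}^n\Big(D_k-\frac{w_k^2}4\Big)
\ \stackrel{(b)}\ge\ \frac14\sum_{k=1}^nw_k^2,
\]
where (a) is the update rule and (b) is Lemma~\ref{lem:gain} applied to each round. Now
let $n\to\infty$.
\end{proof}

It remains to prove Lemma~\ref{lem:gaps}. The gap $g_t$ depends on all the policies that
BERL may switch to in the future, so we need two further facts. The first is that each of
these policies is nearly optimal, by the argument of \citet[Lemma~5]{LHS13}.

\begin{lemma}\label{lem:near}
If $\mu,\nu\in\M'$, then $v^*_\mu(h)-v^{\pi^*_\nu}_\mu(h)\le2\Delta(\M',h)$ for every $h$.
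\end{lemma}

\begin{proof}
At the history $h$, the left-hand side equals
\[
\big(v^{\pi^*_\mu}_\mu-v^{\pi^*_\mu}_\nu\big)
+\big(v^{\pi^*_\mu}_\nu-v^{\pi^*_\nu}_\nu\big)
+\big(v^{\pi^*_\nu}_\nu-v^{\pi^*_\nu}_\mu\big).
\]
The outer terms are each at most $\Delta(\M',h)$ and the middle term is at most zero.
\end{proof}

The second fact is that rapid switching costs only a constant factor. Call phase $k$
\emph{long} if $\tau_{k+1}-\tau_k\ge d$.

\begin{lemma}\label{lem:long}
For every $i$,
\[
\sum_{k\ge i}\gamma^{\tau_k}w_k\le2\sum_{k\ge i,\ k\text{ long}}\gamma^{\tau_k}w_k
\qquad\text{and}\qquad
\sum_{k\ge i,\ k\text{ long}}\gamma^{\tau_k}\le2\gamma^{\tau_i}.
\]
\end{lemma}

\begin{proof}
A phase that is not long is interrupted and has $\gamma^{\tau_{k+1}-\tau_k}>1/2$, so
$\gamma^{\tau_{k+1}}w_{k+1}\ge2\gamma^{\tau_k}w_k$. Every maximal run of such phases is
finite and is followed by a long phase, whose term is therefore at least the sum over the
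run. This proves the first inequality. For the second, long phases start at least $d$
steps apart and $\gamma^d\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Let $t<\sigma$ belong to phase $j$, so that $\mu\in\M_j$. Then
\begin{align*}
g_t&\stackrel{(a)}\le2\Delta(\M_j,h_t)+v^{\pi_j}_\mu(h_t)-v^\pi_\mu(h_t)\\
&\stackrel{(b)}=2\Delta(\M_j,h_t)+\E_t\Big[\gamma^{\tau_{j+1}-t}
\big(v^{\pi_j}_\mu(h_{\tau_{j+1}})-v^\pi_\mu(h_{\tau_{j+1}})\big)\Big]\\
&\stackrel{(c)}\le2\Delta(\M_j,h_t)+\E_t\big[\gamma^{\tau_{j+1}-t}g_{\tau_{j+1}}\big].
\end{align*}
Here (a) is Lemma~\ref{lem:near}, (b) is \eqref{eq:bellman} for two policies that agree
until $\tau_{j+1}$, and (c) uses $v^{\pi_j}_\mu\le v^*_\mu$. Since the phase has not
ended, $\Delta(\M_j,h_t)\le4w_j$.

Apply the same inequality at each later $\tau_k<\sigma$, where the width is $w_k$, and use
$g_\sigma\le1$ if $\sigma$ is reached. After $n$ applications the remainder is at most
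$\gamma^n$. Writing $a_k:=\gamma^{\tau_k-t}$ and $\tilde w_k:=w_k\ind{w_k\ge\theta}$, we
obtain in the limit
\begin{align*}
g_t&\le8w_j+\E_t\Big[2\sum_{k>j}a_kw_k+\gamma^{\sigma-t}\Big]\\
&\le16\theta+\E_t\Big[8\tilde w_j+4\sum_{k>j,\ k\text{ long}}a_k\tilde w_k
+\gamma^{\sigma-t}\Big].
\end{align*}
The second line uses $w_k\le\theta+\tilde w_k$ and both parts of Lemma~\ref{lem:long}, by
which the $a_k$ of the long phases $k>j$ sum to at most $2$. By Cauchy--Schwarz, the
square of the last bracket is at most
\[
(64+16\cdot2+1)\Big(\tilde w_j^2+\sum_{k>j}a_k\tilde w_k^2+\gamma^{\sigma-t}\Big).
\]
For all $s,t\ge0$ define
\[
c_s:=\ind{\sigma=s}+\sum_k\tilde w_k^2\,\ind{\tau_k=s},\qquad
u_t:=\E_t\sum_{s>t}\gamma^{s-t}c_s.
\]
Jensen's inequality now gives, for every $t<\sigma$ in phase $j$,
\begin{equation}\label{eq:square}
(g_t-16\theta)_+^2\le97\,(\tilde w_j^2+u_t).
\end{equation}

The sequence $(c_s)$ is adapted. Since $\tilde w_k^2\le w_k\le1$, Lemma~\ref{lem:long}
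shows that $\sum_{s\ge t}\gamma^{s-t}c_s\le1+4$ for all $t$. We may therefore apply
Lemma~\ref{lem:tech} of the appendix with $b=5$. With probability at least $1-\delta'$,
\[
(1-\gamma)\sum_tu_t\le2\sum_sc_s+10\log\frac2{\delta'}.
\]
Suppose this holds and $\sigma=\infty$, in which case $\sum_sc_s=W_\theta$. Each phase
contains at most $4d\le4/(1-\gamma)$ time-steps, so summing \eqref{eq:square} yields
\[
(1-\gamma)\sum_t(g_t-16\theta)_+^2
\le97\Big(4W_\theta+2W_\theta+10\log\frac2{\delta'}\Big).\qedhere
\]
\end{proof}

\section{Compact Case}\label{sec:compact}

The bets involve only values, so models with similar values can share a score. Following
\citet{LHS13}, let $\M$ be compact in the pseudo-metric
\[
\rho(\nu,\nu'):=\sup_{h,\pi'}|V^{\pi'}_\nu(h)-V^{\pi'}_{\nu'}(h)|.
\]
Balls are closed and centred in $\M$. Let $N_\epsilon$ be the least number of balls of
radius $2^{-12}\epsilon$ that cover $\M$, and let
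$J_\epsilon:=\lceil\log_2N_\epsilon\rceil$.

\begin{theorem}\label{thm:compact}
Let $\M$ be compact, $\delta\in(0,1)$, and $j_0\ge0$ an integer. There is a policy $\pi$
such that for each $\mu\in\M$, with probability at least $1-\delta$,
\[
L^\epsilon_{\mu,\pi}\le\frac{2^{17}N_\epsilon}{\epsilon^2(1-\gamma)^3}
\log\frac{8(|J_\epsilon-j_0|+3)^2}{\delta}\qquad\text{for all }\epsilon>0.
\]
\end{theorem}

If one accuracy $\epsilon$ is of interest, then $j_0=J_\epsilon$ reduces the logarithm to
$\log(72/\delta)$. With $j_0=0$ all accuracies are covered at the price of a
$\log\log N_\epsilon$ term. Our radius is a constant factor smaller than the one in
\citet[Theorem~6]{LHS13}. The comparison with that theorem is therefore direct only when
rescaling the radius changes the covering number by a bounded factor.

Let $\zeta_j$ be the least radius for which $2^j$ balls cover $\M$. By compactness the
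minimum is attained and $\zeta_j$ decreases to zero. Partition $\M$ into at most $2^j$
\emph{cells of level $j$}, each of diameter at most $2\zeta_j$. Put
\[
\theta_j:=2^7(1-\gamma)\zeta_j,\qquad
\delta_j:=\frac{\delta}{(|j-j_0|+3)^2},\qquad
\lambda_j:=\log\frac8{\delta_j},
\]
and note that $\sum_j\delta_j\le\delta$ and $\lambda_j>4$. Algorithm~1 is changed as
follows.
\begin{enumerate}
\item Each cell of each level has its own score, initially zero.
\item The supremum in \eqref{eq:width} may not be attained. We keep
$w_k:=\Delta(\M_k,h_{\tau_k})$ and choose a triple whose difference is at least
$\frac{15}{16}w_k$.
\item If $w_k>0$, the level of phase $k$ is the least $j$ with $\theta_j\le w_k$. The
level-$j$ cells containing $\unu_k$ and $\bnu_k$ receive the increments
$w_kX_k(\unu_k)-\frac5{32}w_k^2$ and $-w_kX_k(\bnu_k)-\frac5{32}w_k^2$ respectively.
\item After a complete phase, and for every $j$, all models in a level-$j$ cell with score
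at least $\log(2/\delta_j)$ are discarded.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
In a phase of level $j$, normalised values within a level-$j$ cell differ by at most
$2(1-\gamma)\zeta_j\le w_k/64$. In particular the two cells in step~3 are distinct. If
$\nu$ shares its level-$j$ cell with $\mu$, then $|X_k(\nu)-X_k(\mu)|\le w_k/32$. Each
increment of that cell is thus at most $\pm w_kX_k(\mu)-w_k^2/8$, with the sign known at
time $\tau_k$. As in Lemma~\ref{lem:model}, its score reaches $\log(2/\delta_j)$ with
probability at most $\delta_j/2$. Summing over $j$ shows that $\sigma<\infty$ with
probability at most $\delta/2$.

Fix $J$. The phases of level at most $J$ are those with $w_k\ge\theta_J$, apart from
phases of zero width, which contribute nothing. The phases of a round with
$w_k\ge\theta_J$ form a final segment of it. Step~2 replaces the term $w_k^2$ in
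\eqref{eq:gain} by $\frac{15}{16}w_k^2$, so Lemma~\ref{lem:gain} holds with $\frac7{16}$
in place of $\frac12$. Over such a segment the total score of the cells of level at most
$J$ therefore grows by at least
$(\frac7{16}-\frac5{16})\sum w_k^2=\frac18\sum w_k^2$.

A level-$j$ cell is bet against only in rounds that it begins with a score below
$\log(2/\delta_j)$. As in Lemma~\ref{lem:widths}, its score never exceeds $\lambda_j$.
For $j\le J$ we have
$\lambda_j\le\lambda_J+2\log(1+\frac{J-j}3)\le\lambda_J+J-j$, and so
\[
W_{\theta_J}\le8\sum_{j=0}^J2^j\lambda_j\le8\cdot2^{J+1}(\lambda_J+1)
\le20\cdot2^J\lambda_J.
\]

The proof of Lemma~\ref{lem:gaps} used only three properties of the algorithm: the rule
for ending phases, that models are discarded only after complete phases, and that $\pi_k$
is optimal for some member of $\M_k$. All three still hold. Apply that lemma for every $J$
with $\theta=\theta_J$ and $\delta'=\delta_J/2$. With probability at least $1-\delta$,
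\[
(1-\gamma)\sum_t(g_t-16\theta_J)_+^2\le2^{14}\,2^J\lambda_J\qquad\text{for all }J.
\]
Given $\epsilon$, take $J=J_\epsilon$. Then $2^J\le2N_\epsilon$ and
$\zeta_J\le2^{-12}\epsilon$, so $16\theta_J\le\epsilon(1-\gamma)/2$. Each $\epsilon$-error
contributes at least $\epsilon^2(1-\gamma)^2/4$ to the sum, which gives the result.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\citet{LHS13} sketch a lower bound of order
$\frac N{\epsilon^2(1-\gamma)^3}\log\frac1\delta$ using $N$ actions. We give a complete
proof that uses only two actions and has a stronger conclusion: with the stated
probability the policy errs infinitely often. The waiting period that turns one bad choice
into many errors is borrowed from \citet{LH12}, and the change of measure is of the kind
used for bandits by \citet{MT04}.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $\gamma\in(0,1)$ and $0<\epsilon(1-\gamma)\le1/16$. There is a class
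$\{\nu_0,\dots,\nu_{N-1}\}$ with two actions, one observation and rewards in $\{0,1\}$ for
which the following holds. If $\pi$ is any policy with
$P_{\nu_0,\pi}\{L^\epsilon_{\nu_0,\pi}\le\Lambda\}\ge1/2$, then for some $i$
\[
P_{\nu_i,\pi}\{L^\epsilon_{\nu_i,\pi}=\infty\}
\ge\frac1{16}\exp\left(-\frac{2^{12}\epsilon^2(1-\gamma)^3\Lambda}{N}\right).
\]
In particular, for $\delta\le1/32$ any sample-complexity $\Lambda$ at $(\epsilon,\delta)$
satisfies
\[
\Lambda\ge\frac{2^{-12}N}{\epsilon^2(1-\gamma)^3}\log\frac1{16\delta},
\]
and no single policy has finite sample-complexity at $(\epsilon,\delta)$ for every
$\delta>0$.
\end{theorem}

\begin{proof}
Let $\beta:=4\epsilon(1-\gamma)\le1/4$. Divide time into cycles of $2d-1$ steps, and give
successive cycles the types $1,\dots,N-1$ in rotation. The first $d-1$ steps of a cycle
have reward zero. At step $d$ the action selects either a \emph{safe} or a \emph{risky}
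coin. The coin is tossed once, and its outcome in $\{0,1\}$ is the reward at each of the
steps $d,\dots,2d-1$. Actions have no other effect. The safe coin has mean $1/2$. The
risky coin has mean $1/2-\beta$, except that in $\nu_i$ with $i\ge1$ it has mean
$1/2+\beta$ in cycles of type $i$.

In each environment the gap is a sum of non-negative terms, one for each future choice of
coin. The waiting steps are deterministic, so the policy's choice is already determined at
the start of the cycle. If it chooses the worse coin, then at each of the $d$ histories
preceding steps $1,\dots,d$ the normalised gap is at least
\[
\gamma^{d-1}(1-\gamma^d)\beta>\beta/4=\epsilon(1-\gamma).
\]
Every wrong choice thus causes $d$ errors.

Write $P_i:=P_{\nu_i,\pi}$, let $T_i$ be the number of risky choices in cycles of type
$i$, and set
\[
n:=\left\lfloor\frac{2\Lambda}{d(N-1)}\right\rfloor\le\frac{8(1-\gamma)\Lambda}N.
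\]
With $P_0$-probability at least $1/2$ we have $\sum_iT_i\le\Lambda/d$, and then $T_i\le n$
for at least half of the types. So there is an $i\ge1$ for which the event
$B:=\{T_i\le n\}$ has $P_0(B)\ge1/4$.

Generate the successive risky tosses of type $i$ from an i.i.d.\ sequence
$Y_1,Y_2,\dots$ that is independent of all other coins. The environments $\nu_0$ and
$\nu_i$ differ only in the law of this sequence, and $B$ is determined by $Y_1,\dots,Y_n$
and the other coins. Let $Z$ be the likelihood ratio of $(Y_1,\dots,Y_n)$ under $\nu_0$
relative to $\nu_i$. By Cauchy--Schwarz,
\[
\frac1{16}\le P_0(B)^2\le P_i(B)\,\E_{\nu_i}Z^2
=P_i(B)\left(1+\frac{4\beta^2}{1/4-\beta^2}\right)^n\le P_i(B)\,e^{22\beta^2n}.
\]
The exponent is at most $2^{12}\epsilon^2(1-\gamma)^3\Lambda/N$. On $B$ the policy chooses
the safe coin in infinitely many cycles of type $i$, so $L^\epsilon_{\nu_i,\pi}=\infty$.
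This proves the first claim.

A policy with finite sample-complexity $\Lambda$ at $(\epsilon,\delta)$, where
$\delta\le1/2$, satisfies the hypothesis and has
$P_i\{L^\epsilon_{\nu_i,\pi}=\infty\}\le\delta$. Rearranging gives the second claim. The
third holds because this probability is positive for any fixed such policy.
\end{proof}

\subsubsect{The absence of $\log N$}
It is tempting to argue that $N-1$ wrong models must each be rejected by a test of level
$\delta/N$, which would force a factor $\log(N/\delta)$. But the tests need not start
afresh. A true model that survives one challenge keeps the credit it has earned. This is
easiest to see in the meteorologist problem. At each step $N$ forecasters announce
probabilities for a binary outcome $y$, and one of them, fixed but unknown, is always
correct. The learner must either predict the probability to within $\epsilon$, or abstain
and observe $y$.

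\begin{proposition}
There is a learner that abstains at most
$\frac N{\epsilon^2}\big(\log\frac1\delta+2\epsilon\big)$ times and whose predictions are,
with probability at least $1-\delta$, all accurate to within $\epsilon$.
\end{proposition}

\begin{proof}
Start all scores at zero and discard a forecaster when its score reaches $\log(1/\delta)$.
If none remains, predict arbitrarily. Otherwise let $\overline p$ and $\underline p$ be
the extreme surviving forecasts, and predict $\overline p$ if
$\overline p-\underline p\le\epsilon$. If not, abstain and add
$2\epsilon(\overline p-y)-\epsilon^2/2$ and $2\epsilon(y-\underline p)-\epsilon^2/2$ to
the respective scores. Each abstention raises the total score by more than $\epsilon^2$,
and no score exceeds $\log(1/\delta)+2\epsilon$. By Hoeffding's lemma and Ville's
inequality, the correct forecaster is discarded with probability at most $\delta$.
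\end{proof}

\section{Conclusions}

\subsubsect{Summary}
Theorems~\ref{thm:main} and~\ref{thm:lower} determine the minimax sample-complexity of
finite classes of general environments up to a universal constant. One policy attains this
rate for all accuracies together, whereas no policy does so for all confidence levels. For
compact classes the number of models is replaced by a covering number.

\subsubsect{Running time}
Each step of BERL requires $O(N^2)$ evaluations of the form $v^{\pi^*_\nu}_{\nu'}(h)$. We
have treated these values as given. For arbitrary environments they need not be computable,
so the results are statistical only.

\subsubsect{Future work}
The constants in the upper and lower bounds are far apart. We do not know whether the
$\log\log N_\epsilon$ term in Theorem~\ref{thm:compact} is necessary when no accuracy is
singled out. Finally, our guarantees are worst-case over classes of a given size. They do
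not adapt to easy environments as BayesExp can, and it would be useful to combine the two
properties.

\appendix
\section{Technical Results}

\begin{lemma}\label{lem:d}
The half-life satisfies $1/2\le d(1-\gamma)\le1$.
\end{lemma}

\begin{proof}
Bernoulli's inequality gives $1-d(1-\gamma)\le\gamma^d\le1/2$. If $d(1-\gamma)>1$, then
$d\ge2$ and $\gamma<1-1/d$. Hence $\gamma^{d-1}<(1+\frac1{d-1})^{-(d-1)}\le1/2$, which
contradicts the minimality of $d$.
\end{proof}

\begin{lemma}\label{lem:tech}
Let $b>0$ and let $(c_s)_{s\ge0}$ be non-negative and adapted, with
$\sum_{s\ge t}\gamma^{s-t}c_s\le b$ for all $t$. Put
$u_t:=\E_t\sum_{s>t}\gamma^{s-t}c_s$. Then for any $\delta'\in(0,1)$, with probability at
least $1-\delta'$,
\[
(1-\gamma)\sum_{t=0}^\infty u_t\le2\sum_{s=0}^\infty c_s+2b\log\frac2{\delta'}.
\]
\end{lemma}

\begin{proof}
We have $c_t+u_t\le b$ and $u_t=\gamma\E_t[c_{t+1}+u_{t+1}]$. Define
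\[
Z_t:=(2b-u_t)\exp\Big(\frac{1-\gamma}{2b}\sum_{s=0}^{t-1}u_s-\frac1b\sum_{s=1}^tc_s\Big).
\]
This is a non-negative supermartingale, because
\begin{align*}
\E_t\big[(2b-u_{t+1})e^{-c_{t+1}/b}\big]
&\stackrel{(a)}\le\E_t[2b-u_{t+1}-c_{t+1}]=2b-u_t/\gamma\\
&\stackrel{(b)}\le(2b-u_t)\Big(1-\frac{(1-\gamma)u_t}{2b}\Big)
\le(2b-u_t)e^{-(1-\gamma)u_t/(2b)}.
\end{align*}
For (a), let $x:=2b-u_{t+1}-c_{t+1}\ge b$ and note that $x+c_{t+1}\le xe^{c_{t+1}/b}$.
For (b), use $1/\gamma\ge1+(1-\gamma)$ and $2b-u_t\le2b$.

Since $Z_0\le2b$, Ville's inequality shows that with probability at least $1-\delta'$ we
have $Z_t<2b/\delta'$ for all $t$. As $2b-u_t\ge b$, the exponent in $Z_t$ is then always
at most $\log(2/\delta')$. Multiply by $2b$, rearrange and let $t\to\infty$.
\end{proof}

\section{Table of Notation}

\begin{tabular}{p{2.4cm}p{9.5cm}}
$\mu$, $\nu$ & true environment and a model\\
$v^\pi_\nu$ & normalised value $(1-\gamma)V^\pi_\nu$\\
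$g_t$ & normalised gap of BERL at time $t$\\
$d$ & half-life of the discount\\
$\Delta(\M',h)$ & width of the set $\M'$ at history $h$\\
$\tau_k$, $\M_k$, $w_k$ & starting time, class and width of phase $k$\\
$\bnu_k$, $\unu_k$, $\pi_k$ & the two models bet against and the policy followed\\
$X_k(\nu)$ & completed return minus the prediction of $\nu$\\
$D_k$ & joint winnings of the two bets in phase $k$\\
$S(\nu)$ & score of model $\nu$\\
$\sigma$ & time at which $\mu$ is discarded\\
$W_\theta$ & sum of $w_k^2$ over phases with $w_k\ge\theta$
\end{tabular}

\end{document}
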